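\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\DAG}{\#\mathit{DAGs}}
\newcommand{\CDAG}{\#\mathit{CDAGs}}
\newcommand{\CUG}{\#\mathit{CUGs}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\mainmatter
\title{Asymptotic Counting of Connected DAGs with Any Number of Arrows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotic Counting of Connected DAGs}
\institute{}
\maketitle

\begin{abstract}
Pe\~na \cite{Pena} proved that the ratio of connected directed acyclic graphs (DAGs) to DAGs tends to 1 as the number $n$ of nodes grows. We determine this ratio up to a factor $1+o(1)$ when the number $m$ of arrows is prescribed as well, over the whole range $n-1\le m\le\binom n2$. In particular, the ratio tends to $\exp(-e^{-c})$ when $2m/n=\log n-\log\log n+1+c$, so DAGs become connected earlier than undirected graphs do. We also show that the number of connected DAGs has a phase transition at $m/n=1.2031\ldots$
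\end{abstract}

\section{Introduction}

Algorithms that learn Bayesian networks from data often search a space of directed acyclic graphs (DAGs),\footnote{Graphs are labeled throughout. A directed graph is connected if its underlying undirected graph is.} and the DAG sought is often expected to be connected. This motivates the study of the ratio of connected DAGs (CDAGs) to DAGs. The main theorem of \cite{Pena} says that this ratio tends to 1. However, almost every DAG on $n$ nodes has of the order of $n^2$ arrows, so the theorem gives no information about sparse DAGs. We therefore study the numbers $\CDAG(n,m)$ and $\DAG(n,m)$ of CDAGs and DAGs with $n$ nodes and $m$ arrows.

Much is known in the dense case. Bender, Richmond, Robinson and Wormald \cite{BRRW} estimated $\DAG(n,m)$ for $m$ of order $n^2$, and Bender and Robinson \cite{BR} showed that almost all dense DAGs are connected. When $m$ is unrestricted, general theorems on rapidly growing classes give complete expansions of the probability of connectedness \cite{MN}. In the same setting, Schmid and Sly \cite{SS} proved that the ratio of essential graphs to DAGs converges, as the experiments in \cite{Pena} suggested. In the sparse case, de Panafieu and Dovgal \cite{PD} estimated $\DAG(n,m)$ for linear $m$ up to $n+O(n^{2/3})$, and Dovgal et al.\ \cite{Birth} found the probability that a digraph with independent arrows of probability $\lambda/n$ is acyclic. These two results do not impose connectedness. Bender, Canfield and McKay counted connected undirected graphs (CUGs) \cite{BCM} and connected digraphs \cite{BCM2} for every number of edges. We know of no corresponding result for DAGs, nor of a determination of their connectivity threshold.

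This paper provides both. We read off the number of CDAGs from the giant component of a larger random DAG. This strategy has been used for graphs and hypergraphs \cite{BCK,BoRi}, where the edges are independent. The arrows of a random DAG are not independent, and we use three combinatorial arguments instead: a count of bridges, a count of leaves, and a partition of the CDAGs into Boolean intervals. The analytic input is adapted from \cite{Birth}.

Section \ref{sec:main} states the main theorem and the threshold. Section \ref{sec:new} describes the phase transition, and Section \ref{sec:disc} discusses the results. The proofs are in the appendices.

\section{Extension to Every Number of Arrows}\label{sec:main}

For $\lambda>1/2$, write $\tau=\min(\lambda,1)$ and let $t(\lambda)$ be the solution in $(0,1)$ of
\[
te^{-t}=2\tau e^{-\tau-\lambda}.
\]
We use two curves of pairs $(\lambda,t)$. The curve $t=t(\lambda)$ describes CDAGs and the curve $t=0$ describes DAGs. On either curve, put
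\[
\nu=\lambda-\frac t2,\qquad
d=\frac{\lambda^2+\tau^2+2\lambda-2\tau-t^2/2}{2\nu},\qquad
v=\frac{\nu(2\tau-1)(1-t)}{\tau-t/2}-d+1 .
\]
Appendix A shows that $v>0$ and that $d$ increases with $\lambda$, from $1$ to $\infty$ on the first curve and from $1/2$ to $\infty$ on the second.

Let $g(s)=2^{1/3}\mathrm{Ai}(2^{1/3}s)$, where $\mathrm{Ai}$ is the Airy function, and let $s_1<0$ be the largest zero of $g$. Define
\begin{align*}
\Psi(\mu)&=\frac{e^{-\min(\mu,0)^3/6}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{i\mu y}}{g(iy)}\,dy,\\
\Lambda(\lambda,a)&=a^{1/3}\,\Psi\big((\lambda-1)a^{-1/3}\big)\,e^{(\lambda-\tau)/6}.
\end{align*}
By Lemma \ref{lem:dags} below, $\Psi$ is positive and continuous, and
\begin{equation}\label{eq:psi}
\Psi(\mu)\sim|\mu|\quad(\mu\to-\infty),\qquad
\Psi(\mu)\sim e^{s_1\mu}/g'(s_1)\quad(\mu\to\infty).
\end{equation}
Finally, consider the expression
\[
\Big(\frac{n}{e\nu}\Big)^{m}\Big(\frac{\nu e^{\lambda+\tau}}{\tau}\Big)^{n}
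e^{-d\nu/2}\,\frac{1-t}{1-t/2}\,
\sqrt{\frac{\nu}{2\pi nv(\tau-t/2)}}\;\Lambda\Big(\lambda,\frac{\nu}{n}\Big).
\]
Let $F(n,m)$ be its value at the point of the curve $t=t(\lambda)$ where $d=m/n$. Let $F_0(n,m)$ be its value at the point of the curve $t=0$ where $d=m/n$.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $n-1\le m=m(n)\le\binom n2$.
\begin{itemize}
\item[(i)] If $m/n\to1$, then $\CDAG(n,m)\sim 2^m\,\CUG(n,m)$ and
\[
\frac{\CDAG(n,m)}{\DAG(n,m)}\sim\frac{2^m\,\CUG(n,m)}{F_0(n,m)}.
\]
\item[(ii)] If $\liminf m/n>1$ and $m\le 3n\log n$, then $\CDAG(n,m)\sim F(n,m)$ and
\[
\frac{\CDAG(n,m)}{\DAG(n,m)}\sim\frac{F(n,m)}{F_0(n,m)}.
\]
\item[(iii)] If $m\ge 3n\log n$, then the ratio is $1-O(n^{-1/2})$.
\end{itemize}
\end{theorem}

Every sequence $m(n)$ has a subsequence that falls under one of these cases, and the known estimates of $\CUG(n,m)$ are recalled in Section \ref{sec:new}. Thus the theorem covers every $m$ for which a CDAG exists. It implies the theorem of \cite{Pena}, since only $e^{O(n\log^2n)}$ DAGs have fewer than $3n\log n$ arrows and there are at least $2^{\binom n2}$ DAGs. It also shows where the ratio passes from 0 to 1.

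\begin{corollary}\label{cor:threshold}
If $m/n\to\infty$, then
\[
\log\frac{\CDAG(n,m)}{\DAG(n,m)}=-(1+o(1))\,\frac{n^2}{2m}\,e^{1-2m/n}+o(1).
\]
In particular, if $2m/n=\log n-\log\log n+1+c+o(1)$, then the ratio tends to $\exp(-e^{-c})$.
\end{corollary}

For undirected graphs, the same limit is reached at $2m/n=\log n+c$ \cite{ER}. Hence DAGs become connected about $\frac n2\log\log n$ arrows earlier.

\section{Extension to Connected Oriented Graphs}\label{sec:new}

Orienting the edges of the CUGs in all possible ways gives $2^m\CUG(n,m)$ connected oriented graphs. By Theorem \ref{thm:main}(i), almost all of them are acyclic when $m/n\to1$. We now ask how long a positive fraction of them remains acyclic.

We use two published estimates. For fixed $k\ge-1$, $\CUG(n,n+k)$ is asymptotic to a positive constant times $n^{n+(3k-1)/2}$ \cite{Wright}. Uniformly for $m>n$, with $d=m/n$, it is shown in \cite{BCM} that
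\begin{equation}\label{eq:bcm}
\CUG(n,m)\sim\gamma_{m-n}\binom{\binom n2}{m}e^{n\varphi(d)+\psi(d)}.
\end{equation}
Here the $\gamma_k$ are positive constants that tend to 1, $y=y(d)\in(0,1)$ solves $2dy=\log\frac{1+y}{1-y}$, and
\begin{align*}
e^{\varphi(d)}&=2e^{-d}y^{1-d}(1-y^2)^{-1/2},\\
\psi(d)&=d(d+1)(1-y)+\log(1-d+dy)-\tfrac12\log(1-d+dy^2).
\end{align*}

\begin{corollary}\label{cor:phase}
Let $d^*=1+t(1)/2=1.2031\ldots$ and let $r(n,m)$ be the ratio of $\CDAG(n,m)$ to $2^m\CUG(n,m)$.
\begin{itemize}
\item[(i)] If $m/n\to d\in(1,d^*)$, then $r(n,m)\to\frac{1-\lambda}{1-t/2}\,e^{\nu+d\nu/2}>0$, evaluated at the point of the curve $t=t(\lambda)$ with this value of $d$.
\item[(ii)] If $m=\lfloor d^*n\rfloor$, then $r(n,m)$ is of order $n^{-1/3}$.
\item[(iii)] If $m/n\to d\in(d^*,\infty)$, then $r(n,m)$ is exponentially small in $n$.
\end{itemize}
\end{corollary}

Without connectedness, the corresponding transition occurs at $m/n=1$ \cite{PD}.

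\section{Discussion}\label{sec:disc}

We have found the asymptotic ratio of CDAGs to DAGs for every number of arrows. For learning from data, Corollary \ref{cor:threshold} says that requiring connectedness removes almost nothing from the search space above the threshold, whereas below it the reduction is large. It also says for which $m$ one can sample a uniform CDAG by drawing uniform DAGs and rejecting the disconnected ones, with a bounded expected number of trials.

Two questions remain. Our proofs use compactness and give no rate of convergence in Theorem \ref{thm:main}(ii). They also do not cover essential graphs with a prescribed number of edges, because they rely on Robinson's generating function for DAGs.

\section*{Appendix A: The Parameters}

Let $P(\lambda)=\lambda^2/2+\tau-\tau^2/2+\lambda(\tau-\log\tau)$. Then $P'=\lambda+\tau-\log\tau$ and $P''=2-1/\tau$, and $P=(\lambda+1)^2/2$ for $\lambda\ge1$. On the first curve $te^{-t}=2e^{-P'}$. Hence on both curves the derivative of $t$ is $-tP''/(1-t)$, and that of $\nu$ is $1+b$, where
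\begin{equation}\label{eq:b}
b=\frac{tP''}{2(1-t)},\qquad 1+b=\frac{\tau-t/2}{\tau(1-t)}.
\end{equation}
So we may use $\nu$ as the parameter. Define
\[
Q(\nu)=P(\lambda)-\tfrac t2P'(\lambda)-\tfrac t2+\tfrac{t^2}4,\qquad q(\nu)=\log\nu+Q(\nu)/\nu .
\]
Differentiation gives $Q'=P'(\lambda)$, $Q''=P''(\lambda)/(1+b)$ and
\begin{equation}\label{eq:q}
\nu q'(\nu)=1+Q'-Q/\nu=d,\qquad \nu d'(\nu)=\nu Q''-(d-1)=v.
\end{equation}

On the curve $t=0$ we have $d=v=\lambda$ for $\lambda\le1$, and $v=(\lambda+1/\lambda)/2$ for $\lambda\ge1$. On the curve $t=t(\lambda)$, the quantity $1/Q''=1/P''+t/(2-2t)$ is positive and decreasing. Moreover, $\nu$ and $\nu Q'-Q$ tend to 0 as $\lambda\to1/2$. Therefore
\[
0<\nu(d-1)=\int_0^\nu uQ''(u)\,du\le\nu^2Q''(\nu)/2 .
\]
It follows that $v\ge d-1>0$ and that $d\to1$ as $\nu\to0$. On both curves, $d\sim v\sim\nu/2$ as $\nu\to\infty$.

By (\ref{eq:q}), the logarithm of the first two factors of $F$ or $F_0$ is
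\begin{equation}\label{eq:min}
m\log n-n+n\big(q(\nu)-\tfrac mn\log\nu\big),
\end{equation}
and the value of $\nu$ with $d=m/n$ minimizes this expression.

\section*{Appendix B: Counting Weighted DAGs}

Give a DAG with $m$ arrows the weight $w^m$, and put $a=\log(1+w)$. Let $N!\,\alpha_N$ and $N!\,c_N$ be the total weights of the DAGs and of the CDAGs on $N$ nodes. In Appendices B and C, we let $a\to0$ and assume that
\begin{equation}\label{eq:range}
1/2+\eta\le\lambda\le C\log(1/a)
\end{equation}
for arbitrary fixed $\eta,C>0$. To prove that an estimate is uniform in this range, it suffices to prove it along a subsequence of any given sequence.

Robinson's formula \cite{Robinson} (see also \cite[Equation 1]{PD}) can be written as
\[
\alpha_N=a^Ne^{aN^2/2}h_N,\qquad \sum_{N\ge0}h_N\xi^N=\frac1{\Phi(\xi)},\qquad
\Phi(\xi)=\sum_{k\ge0}e^{-ak^2/2}\frac{(-\xi/a)^k}{k!}.
\]
The deformed exponential $\Phi$ is entire of order zero, and it is classical that all its zeros $\rho_j$ are real and positive (see \cite{WZ}). So $1/\Phi=\prod_j(1-\xi/\rho_j)^{-1}$. Since convolution preserves log-concavity, the sequence $h_N$ is log-concave.

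The integral representation and the expansions of $\Phi$ used below follow \cite{Birth}, where the regimes below, at and above $\lambda=1$ are analyzed. We include a proof because we need one estimate that is uniform in (\ref{eq:range}).

\begin{lemma}\label{lem:dags}
The function $\Psi$ is positive, continuous and satisfies (\ref{eq:psi}), so that $\log\Psi$ is uniformly continuous. With $\lambda=Na$,
\[
\alpha_N\sim a^Ne^{P(\lambda)/a}\sqrt{a/(2\pi\tau)}\;\Lambda(\lambda,a).
\]
\end{lemma}

\begin{proof}
Put $\eps=a^{1/3}$ and $\mu=(\lambda-1)/\eps$. We start by estimating $\Phi$. Termwise integration along any vertical line gives
\[
\Phi(\xi)=\frac1{i\sqrt{2\pi a}}\int\exp\Big(\frac{z^2/2-\xi e^z}a\Big)dz .
\]
Take $\xi=\theta e^{-\theta}$ with $0\le\theta<1$, and $z=\theta+iu$. Then $z^2/2-\xi e^z$ is the sum of $\theta^2/2-\theta$ and $-u^2/2-\theta(e^{iu}-1-iu)$. The latter equals $-(1-\theta)u^2/2+O(|u|^3)$ and has real part at most $-(1-\theta)u^2/2$. By dominated convergence,
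\begin{equation}\label{eq:sub}
\Phi(\theta e^{-\theta})\sim(1-\theta)^{-1/2}e^{-(\theta-\theta^2/2)/a}\qquad\text{if }(1-\theta)/\eps\to\infty .
\end{equation}
Next take $\xi=e^{-1-s\eps^2}$ and $z=1+s\eps^2-\eps\zeta$ with $\mathrm{Re}\,\zeta=1$. This gives
\begin{equation}\label{eq:airy}
\Phi(e^{-1-s\eps^2})=\eps\sqrt{2\pi/a}\;e^{-1/(2a)+s/\eps+s^2\eps/2}\,g_\eps(s),
\end{equation}
where $g_\eps(s)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{J(\zeta)-s\zeta}d\zeta$ and
\[
J(\zeta)=\frac{1-\eps\zeta+\eps^2\zeta^2/2-e^{-\eps\zeta}}{\eps^3}
=\frac{\zeta^3}6-\frac{\eps\zeta^4}{24}+O(\eps^2|\zeta|^5).
\]
Since $1-\cos\eps y\le\eps^2y^2/2$, we have $\mathrm{Re}\,J(1+iy)\le O(1)-y^2/4$. Replacing $J$ by $\zeta^3/6$ gives the Airy integral for $g$. Hence $g_\eps=g-\eps g''''/24+O(\eps^2)$, locally uniformly in $\mathbb C$. The equation $g''=2sg$ gives $g''''(s_1)=4g'(s_1)\ne0$. By (\ref{eq:sub}), (\ref{eq:airy}) and Hurwitz's theorem, the least zero of $\Phi$ is simple and equals
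\[
\rho=e^{-1-s_\eps\eps^2},\qquad s_\eps=s_1+\eps/6+O(\eps^2),
\]
and the other zeros exceed $\rho e^{u_0\eps^2}$ for some constant $u_0>0$.

Suppose first that $\mu\to-\infty$. Let $\xi=\lambda e^{-\lambda}$ and $\sigma^2=\lambda/(a(1-\lambda))$, and let $W$ have the law $\Pr(W=k)=h_k\xi^k\Phi(\xi)$. The first two derivatives of $\theta-\theta^2/2$ with respect to $\log(\theta e^{-\theta})$ are $\theta$ and $\theta/(1-\theta)$. For fixed $u$, multiplying $\xi$ by $e^{u/\sigma}$ moves $\theta$ from $\lambda$ by $o(1-\lambda)$. So (\ref{eq:sub}) gives $\E e^{u(W-N)/\sigma}\to e^{u^2/2}$. For log-concave laws with $\sigma\to\infty$, a central limit theorem implies the local one \cite[Lemma 2]{Bender}. Hence $\Pr(W=N)\sim1/(\sigma\sqrt{2\pi})$, that is,
\begin{equation}\label{eq:case1}
\alpha_N\sim a^Ne^{P(\lambda)/a}\sqrt{a/(2\pi\tau)}\;\eps|\mu| .
\end{equation}

Suppose now that $\mu$ is bounded below. Let $\Phi_1(\xi)=\Phi(\xi)/(1-\xi/\rho)$, and let $W_1$ have the probability generating function $\Phi_1(\rho)/\Phi_1(\rho z)$. Then
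\[
h_N\rho^N\Phi_1(\rho)=\Pr(W_1\le N)=\Pr(\eps^2W_1-1/\eps\le\mu).
\]
By (\ref{eq:airy}), we have $\Phi_1(\rho)\sim\eps^{-1}\sqrt{2\pi/a}\,e^{-1/(2a)+s_\eps/\eps}g'(s_1)$ and
\[
\E e^{-u(\eps^2W_1-1/\eps)}\to ug'(s_1)/g(s_1+u)\qquad(u>-u_0).
\]
So $\eps^2W_1-1/\eps$ converges in law, and the limiting distribution function $H$ satisfies $\int_{\mathbb R} H(\mu)e^{-u\mu}d\mu=g'(s_1)/g(s_1+u)$ for $\mathrm{Re}\,u>0$. This transform grows superexponentially as $u\to+\infty$, so $H>0$ everywhere. It is integrable on the line $\mathrm{Re}\,u=-s_1$. By Fourier inversion, $H$ is continuous and
\[
\Psi(\mu)=e^{-\min(\mu,0)^3/6}\,e^{s_1\mu}H(\mu)/g'(s_1).
\]
The convergence to $H$ is therefore uniform, and
\[
\alpha_N\sim a^Ne^{(\lambda+1)^2/(2a)}\sqrt{a/(2\pi)}\;\eps\,e^{s_\eps\mu}H(\mu)/g'(s_1).
\]
This is the stated estimate, because $\tau\to1$, $s_\eps\mu=s_1\mu+(\lambda-\tau)/6+o(1)$ and $(\lambda+1)^2/(2a)=P(\lambda)/a-\min(\mu,0)^3/6+o(1)$.

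Finally, given any sequence $\mu\to-\infty$, we can let $a\to0$ so fast that the last estimate still holds. Comparing it with (\ref{eq:case1}) shows that $\Psi(\mu)\sim|\mu|$. Hence (\ref{eq:case1}) is the stated estimate too. \qed
\end{proof}

\section*{Appendix C: Counting Weighted CDAGs}

The following inequality will turn an estimate of $c_n$ on average into a pointwise one.

\begin{lemma}\label{lem:leaves}
For $n\ge3$, we have $\dfrac{c_{n-1}}{c_n}\le\dfrac{c_{n-2}}{c_{n-1}}+\dfrac1{2w(n-1)}$.
\end{lemma}

\begin{proof}
Choose a CDAG on $n$ nodes with probability proportional to its weight, and let $L$ be its number of nodes of degree one. Deleting one or two such nodes leaves a CDAG, and attaching them creates no cycle. Thus $\E L=2w(n-1)c_{n-1}/c_n$ and $\E L(L-1)=(2w(n-2))^2c_{n-2}/c_n$. Now use $\E L(L-1)\ge(\E L)^2-\E L$. \qed
\end{proof}

\begin{lemma}\label{lem:cdags}
At the point of the curve $t=t(\lambda)$ where $\nu=na$,
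\[
c_n\sim a^ne^{Q(\nu)/a}\,\frac{1-t}{1-t/2}\sqrt{\frac a{2\pi(\tau-t/2)}}\;\Lambda(\lambda,a).
\]
\end{lemma}

\begin{proof}
Put
\[
x=\frac{e^{-P'(\lambda)}}a=\frac{te^{-t}}{2a},\qquad \kappa=\frac t{2a},\qquad V=\frac\kappa{1-t},\qquad N=n+\lfloor\kappa\rfloor .
\]
Then $Na=\lambda+O(a)$ and $b=aVP''(\lambda)$. The numbers $x$, $\kappa$ and $V$ have the same order, which is $O(1/a)$. Call a component small if it has at most $K=\lfloor\log^2(1/a)\rfloor$ nodes, and let $S=\sum_{k\le K}c_kx^k$. We will show that
\begin{align}
S&=\frac{t-t^2/2}{2a}+\log\frac{1-t/2}{\sqrt{1-t}}+o(1),\label{eq:S}\\
c_n&\sim\alpha_Nx^{N-n}e^{-S}(1+b)^{-1/2}.\label{eq:goal}
\end{align}
These estimates, Lemma \ref{lem:dags} and (\ref{eq:b}) give the result. Below, $M=N+O(a^{-1/2})$, and $\Pr_M$ selects a DAG on $M$ nodes with probability proportional to its weight.

\emph{Step 1: Ratios.} By Lemma \ref{lem:dags} and Taylor's theorem,
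\begin{equation}\label{eq:R1}
\alpha_{N+i}\,x^i/\alpha_N\sim e^{aP''(\lambda)i^2/2}\qquad\text{for }i=O(a^{-1/2}).
\end{equation}
The logarithm of the left side, minus $ai^2/2$, is concave in $i$ because $h$ is log-concave. It is bounded on every range $i=O(a^{-1/2})$, so its increments there are $O(\sqrt a)$. Using concavity again, we obtain
\begin{equation}\label{eq:R2}
\begin{aligned}
\alpha_{M-k}/\alpha_M&=x^ke^{O(k\sqrt a)}&&(0\le k\le K),\\
\alpha_{M-k}/\alpha_M&\le x^ke^{O(k\sqrt a)+ak^2/2}&&(0\le k\le M),\\
\alpha_{M-k-l}\,\alpha_M&\le e^{akl}\alpha_{M-k}\,\alpha_{M-l}&&(0\le k,l\le K).
\end{aligned}
\end{equation}

\emph{Step 2: Small components.} Oriented trees contribute $T_k=k^{k-2}(2w)^{k-1}/k!$ to $c_k$. Since $2ewx\sim te^{1-t}$, there is a constant $\delta>0$ with $2ewx\le e^{-3\delta}$. Every CDAG has a spanning tree, so
\begin{equation}\label{eq:ck}
c_k\le T_k(1+2w)^{\binom k2}\le T_ke^{ak^2},\qquad T_kx^k\le ex(2ewx)^{k-1}=O(xe^{-3\delta k}).
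\end{equation}
In the same way, for $k\le K$, the CDAGs with $k$ arrows contribute $O(wk^2T_k)$ to $c_k$, and those with more arrows contribute $O(w^2k^4T_k)$. The latter add $o(1)$ to $S$.

Let $t_1=t(1+O(a))$ solve $t_1e^{-t_1}=2wx$. The standard series for trees show that $\sum_kk^jT_kx^k$ equals $(t_1-t_1^2/2)/(2w)$, $t_1/(2w)$ and $t_1/(2w(1-t_1))$ for $j=0,1,2$. As $w/a=1+a/2+O(a^2)$, the first of these is $(t-t^2/2)/(2a)+t^2/8+o(1)$. A cycle of length $\ell$ has $2^\ell-2$ acyclic orientations, so the unicyclic CDAGs give
\[
\sum_{\ell\ge3}\frac{2^\ell-2}{2\ell}\Big(\frac{t_1}2\Big)^\ell=\log\frac{1-t/2}{\sqrt{1-t}}-\frac{t^2}8+o(1).
\]
These series converge geometrically, so truncating them at $K$ nodes has a negligible effect. This proves (\ref{eq:S}), and also
\begin{equation}\label{eq:mom}
\sum_{k\le K}kc_kx^k=\kappa+O(1),\quad\sum_{k\le K}k^2c_kx^k\sim V,\quad\sum_{k\le K}k^3c_kx^k=O(V).
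\end{equation}

\emph{Step 3: With probability $1-o(1)$, at most one component is not small.} Call a component with $k$ nodes medium if $K<k\le\delta/a$, and large if $k>\delta/a$. The expected number of components with $k$ nodes is $c_k\alpha_{M-k}/\alpha_M$. For $k\le\delta/a$ this is $O(xe^{-\delta k})$, by (\ref{eq:R2}) and (\ref{eq:ck}). Call a DAG bad if deleting at most two arrows can leave a medium component. Then $\Pr_M(\text{bad})=O((1+M^2w)^2xe^{-\delta K})$, which is smaller than any power of $a$.

Let $\mathcal E$ be the event that nodes 1 and 2 lie in distinct large components. On $\mathcal E$, there are at least $(\delta/a)^2$ ways to add an arrow from the first component to the second. This preserves acyclicity and multiplies the weight by $w$. The new arrow is a bridge separating 1 from 2. In any graph, such bridges lie in order along a path from 1 to 2, and deleting two of them that are $K+1$ places apart cuts out a component with more than $K$ nodes. If the DAG is not bad, that component is large. So a DAG that is not bad has at most $(K+1)(Ma/\delta+1)=O(K\lambda)$ such bridges. Double counting gives
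\[
w(\delta/a)^2\,{\Pr}_M(\mathcal E)\le O(K\lambda)+M\,{\Pr}_M(\text{bad}).
\]
By symmetry among the nodes, the probability of two large components is at most $(Ma/\delta)^2\Pr_M(\mathcal E)=O(aK\lambda^3)=o(1)$.

\emph{Step 4: The case of bounded $V$.} Here $N-n=O(1)$, $b\to0$ and $wx\to0$. So $S=x+o(1)$, and under $\Pr_n$ the expected number of components with between 2 and $K$ nodes is $o(1)$. The $k$th factorial moment of the number of isolated nodes is $\alpha_{n-k}/\alpha_n=x^k+o(1)$. The method of moments and Step 3 give $c_n/\alpha_n\sim e^{-x}$. With (\ref{eq:R1}), this proves (\ref{eq:goal}). From now on we may assume that $V\to\infty$ and that $b$ converges. We denote its limit by $b$ as well.

\emph{Step 5: An estimate on average.} Let $Y$ be the number of nodes in small components. The expected number of ordered pairs of distinct components with $k$ and $l$ nodes is $c_kc_l\alpha_{M-k-l}/\alpha_M$. So (\ref{eq:R2}) and (\ref{eq:mom}) give
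\[
\E Y=\kappa+O(1+V\sqrt a)=\kappa+O(\sqrt V),\qquad \mathrm{Var}\,Y=O(V+aV^2)=O(V).
\]
Fix $u\in\mathbb R$, and take $M=N+i$ with $i=\lfloor u\sqrt V\rfloor$. By Step 3 and Chebyshev's inequality, with probability $1-o(1)$ exactly one component is not small. If it has $n+j$ nodes, the laws of $z=j/\sqrt V$ are tight.

Let $p_k$ be the coefficient of $y^k$ in $\exp(\sum_{l\le K}c_lx^l(y^l-1))$. This compound Poisson law has the cumulants (\ref{eq:mom}). The term $l=1$ bounds the modulus of its characteristic function by $e^{-x(1-\cos\theta)}$. Fourier inversion thus gives $p_{\lfloor\kappa\rfloor+j}\sim e^{-j^2/(2V)}/\sqrt{2\pi V}$ for $j=O(\sqrt V)$. Define
\[
f(j)=c_{n+j}\,x^{n+j-N}e^S/\alpha_N .
\]
For bounded $z$, the probability that one component has $n+j$ nodes and all the others are small is, by (\ref{eq:R1}),
\begin{equation}\label{eq:giant}
f(j)\,p_{\lfloor\kappa\rfloor+i-j}\,\frac{\alpha_N}{\alpha_{N+i}\,x^i}
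\sim\frac{f(j)e^{-z^2/2}}{\sqrt{2\pi V}}\;e^{uz-(1+b)u^2/2}.
\end{equation}
So, on bounded sets, the law of $z$ for a given $u$ is asymptotically the law for $u=0$ multiplied by $e^{uz-(1+b)u^2/2}$. Since we have tightness for every $u$, any subsequential limit of the law for $u=0$ has the moment generating function $e^{(1+b)u^2/2}$. It is therefore normal with mean 0 and variance $1+b$. By (\ref{eq:giant}), for every bounded interval $I$,
\begin{equation}\label{eq:avg}
\frac1{\sqrt V}\sum_{j/\sqrt V\in I}f(j)\to\frac1{\sqrt{1+b}}\int_I\exp\Big(\frac{bz^2}{2(1+b)}\Big)dz .
\end{equation}

\emph{Step 6: The pointwise estimate.} Let $r_j=f(j-1)/f(j)$. As $nw$ is bounded away from zero, Lemma \ref{lem:leaves} gives $r_j\le r_{j-1}+O(1/V)$ for $|j|\le4\sqrt V$. We claim that $r_j=1+O(V^{-1/2})$ for $|j|\le\sqrt V$. Suppose that one of these $r_j$ exceeds $1+B/\sqrt V$, where $B\to\infty$. Then $r_j\ge1+B/(2\sqrt V)$ throughout $-4\sqrt V\le j\le-\sqrt V$. So the sum in (\ref{eq:avg}) for $I=[-4,-3]$ exceeds that for $I=[-2,-1]$ by an unbounded factor, a contradiction. If one of them is below $1-B/\sqrt V$, the same argument applies with $[3,4]$ and $[1,2]$. This proves the claim.

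Consequently $f(j)=f(0)e^{O(|j|/\sqrt V)}$ for $|j|\le\sqrt V$. Apply (\ref{eq:avg}) to $I=[0,\beta]$ and then let $\beta\to0$. We get $f(0)\to(1+b)^{-1/2}$, which is (\ref{eq:goal}). \qed
\end{proof}

\section*{Appendix D: Asymptotic Behavior for a Given Number of Arrows}

The next lemma combines the decomposition of a DAG into levels \cite{BRRW,SS} with the classical partition of connected graphs by externally active edges \cite{Crapo}. An interval is the family of graphs obtained from a base graph by adding any subset of a given set of optional arrows.

\begin{lemma}\label{lem:int}
The DAGs on $n$ nodes can be partitioned into intervals so that the base of a DAG with $k$ parentless nodes has $n-k$ arrows. The CDAGs can be partitioned into intervals whose bases have $n-1$ arrows.
\end{lemma}

\begin{proof}
Let $\ell(j)$ be the length of the longest directed path ending at node $j$. If $\ell(j)>0$, let $\pi(j)$ be the least parent of $j$ of level $\ell(j)-1$. The arrows $\pi(j)\to j$ form a forest $B$ with $n-k$ arrows. Call $i\to j$ admissible if $\ell(i)\le\ell(j)-2$, or if $\ell(i)=\ell(j)-1$ and $i>\pi(j)$. The DAGs with given $(\ell,\pi)$ are exactly those obtained by adding admissible arrows to $B$. This proves the first claim.

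For a CDAG, scan its remaining arrows in lexicographic order, and add an arrow to $B$ whenever it joins two current components. This produces a spanning tree $T$. The CDAGs with given $(\ell,\pi,T)$ form an interval with base $T$. Its optional arrows are the admissible arrows $e\notin T$ whose ends are connected by $B$ together with the arrows of $T$ that precede $e$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
\emph{Part (ii) and the denominators.} We prove together that $\CDAG(n,m)\sim F(n,m)$ in the range of (ii), and that $\DAG(n,m)\sim F_0(n,m)$ for $n-1\le m\le3n\log n$. Let $Z(w)$ be $n!\,c_n$ or $n!\,\alpha_n$, and use the corresponding curve. In both cases (\ref{eq:range}) holds. If $w=\nu/n$, then $na=\nu-\nu^2/(2n)+O(\nu^3/n^2)$, so $nq(na)=nq(\nu)-d\nu/2+o(1)$. Lemmas \ref{lem:dags} and \ref{lem:cdags} and Stirling's formula give
\begin{equation}\label{eq:Z}
Z(\nu/n)\sim e^{n(q(\nu)-1)}\cdot e^{-d\nu/2}\,\frac{1-t}{1-t/2}\sqrt{\frac\nu{\tau-t/2}}\;\Lambda\Big(\lambda,\frac\nu n\Big).
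\end{equation}

Choose $\nu$ so that $d=m/n$, and put $\sigma^2=nv$. Let $X$ be the number of arrows of a member of the class chosen with probability proportional to its weight. For fixed $u$, replacing $\nu$ by $\nu e^{u/\sigma}$ changes $\nu$ and $\lambda$ by $O(\sqrt{\nu/n})$, and it changes the argument of $\Psi$ by $o(1)$. So it multiplies $v$, and the part of (\ref{eq:Z}) after the dot, by $1+o(1)$. By (\ref{eq:q}),
\[
\E e^{u(X-m)/\sigma}=e^{-um/\sigma}Z(we^{u/\sigma})/Z(w)\to e^{u^2/2}.
\]
Thus $(X-m)/\sigma$ is asymptotically standard normal, and $\E(X-m)^2=O(\sigma^2)$.

Let $X'$ be the number of optional arrows present, in the sense of Lemma \ref{lem:int}. We claim that $\Pr(X'<c\sigma^2)=O(\sigma^{-2})$ for some constant $c>0$. For CDAGs, and for DAGs with $d\ge2$, this follows from Chebyshev's inequality, since $X'\ge X-n$ and $(m-n)/\sigma^2=(d-1)/v$ is bounded away from zero. For DAGs with $d<2$, $\nu$ is bounded and $\sigma^2$ has order $n$. Given all the arrows that do not enter a node, that node is parentless with probability at least $(1+w)^{-n}\ge e^{-\nu}$. So the number $k$ of parentless nodes stochastically dominates a binomial variable with parameters $n$ and $e^{-\nu}$. As $X'=X-n+k$ and $m\ge n-1$, the claim again follows from Chebyshev's inequality.

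Given an interval with $R$ optional arrows, $X-X'$ is constant and $X'$ is binomial with parameters $R$ and $p=w/(1+w)$. By Markov's inequality,
\[
\Pr(Rp\le c\sigma^2/2)\le2\Pr(X'<c\sigma^2)=O(\sigma^{-2}).
\]
Hence, for $|\theta|\le\pi$ and some constant $c'>0$,
\[
|\E e^{i\theta X}|\le\E e^{-Rp(1-p)(1-\cos\theta)}\le e^{-c'\sigma^2\theta^2}+O(\sigma^{-2}).
\]
Fourier inversion and the central limit theorem now give $\Pr(X=m)\sim1/\sqrt{2\pi nv}$. The number sought is $Z(w)w^{-m}\Pr(X=m)$. By (\ref{eq:Z}) and (\ref{eq:min}), it is asymptotic to $F(n,m)$ or $F_0(n,m)$, respectively.

\emph{Part (i).} We show that a uniform connected oriented graph is acyclic with probability $1-o(1)$. We may assume that $m\ge n$. In (\ref{eq:bcm}), $y$ is increasing and $\varphi'=-\log y$. As $d\to1$, $y$ tends to 0 and $\psi$ stays bounded. Using Wright's estimate for $j\le n+1$, we get
\[
\omega:=\max_{n\le j\le m}\frac{\CUG(n,j-1)}{\CUG(n,j)}=o(1/n).
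\]

Let $R_\ell(w)$ count, by edges, the undirected graphs on $n$ nodes in which every component meets $\{1,\ldots,\ell\}$. For $\ell\ge2$, $R_\ell-R_{\ell-1}$ counts those in which the component $\Gamma$ of $\ell$ avoids $\{1,\ldots,\ell-1\}$. By symmetry among $1,\ldots,\ell$, the weighted sum of $|\Gamma|$ over these graphs is at most $nR_\ell/\ell$. Joining $\ell$ to one of the $n-|\Gamma|$ nodes outside $\Gamma$ gives a graph counted by $R_{\ell-1}$. This map is injective, because the new edge begins every path from $\ell$ to $\{1,\ldots,\ell-1\}$. So, coefficient by coefficient,
\[
nw\big(R_\ell-R_{\ell-1}-R_\ell/\ell\big)\le R_{\ell-1},\quad\text{and hence}\quad
R_\ell\le\ell\Big(1+\frac1{nw}\Big)^{\ell-1}R_1 .
\]
The number of CUGs with $m$ edges that contain a given $\ell$-cycle is at most the coefficient of $w^{m-\ell}$ in $R_\ell$. This is at most $\ell\omega(\omega+1/n)^{\ell-1}\CUG(n,m)$. There are at most $n^\ell/\ell$ possible directed $\ell$-cycles. So the expected number of directed cycles is at most $n\omega\sum_{\ell\ge3}2^{-\ell}(1+n\omega)^{\ell-1}=o(1)$.

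\emph{Part (iii).} Fix a set $U$ of $k\le n/2$ nodes. Let $D_j$ be the number of DAGs with $j$ arrows, none of them between $U$ and its complement. These DAGs use $L=n(n-1)-2k(n-k)$ possible arrows and are closed under deleting arrows. So $D_j/\binom Lj$ does not increase with $j$. Adding any arrows from $U$ to its complement preserves acyclicity. If $D_m>0$, it follows that
\[
\DAG(n,m)\ge\sum_jD_{m-j}\binom{k(n-k)}j\ge D_m\frac{\binom{L+k(n-k)}m}{\binom Lm}\ge D_me^{km/(2n)},
\]
where we used $L/(L+k(n-k))\le1-k/(2n)$. Hence the fraction of disconnected DAGs is at most $\sum_{k\ge1}(ne^{-m/(2n)})^k=O(n^{-1/2})$. \qed
\end{proof}

\section*{Appendix E: The Threshold and the Phase Transition}

\begin{proof}[of Corollary \ref{cor:threshold}]
If $m\ge3n\log n$, both sides are $o(1)$. Otherwise we estimate $\log(F/F_0)$, using the subscript 0 for the curve $t=0$. For $\nu\ge1$ we have $Q(\nu)-P(\nu)=-t/2+t^2/8$. Hence
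\[
q(\nu)-q_0(\nu)\sim-e^{-1-\nu}/\nu\qquad(\nu\to\infty).
\]
At the two points where $d=m/n$, the definition of $d$ gives $\lambda_0=2d-2+o(1)$, and both $\lambda$ and $\nu$ equal $\lambda_0+O(t)$. The difference of the two minima of (\ref{eq:min}) lies between the values of $n(q-q_0)$ at the two minimizers. So it equals $-(1+o(1))ne^{1-2d}/(2d)$. By (\ref{eq:psi}), the other factors add $O(n^{1/3}t)+o(1)$ to $\log(F/F_0)$, and $n^{1/3}t=o(ne^{-2d}/d)$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:phase}]
Define a third curve like the curve $t=t(\lambda)$, but with $\tau=\lambda$ for all $\lambda>1/2$. The identities (\ref{eq:b})--(\ref{eq:min}) and the proof that $v>0$ remain valid on it. On this curve $d=\lambda+t/2$ and $v=d-2\lambda t$, and $y(d)=\nu/d$. If $m/n$ tends to a limit in $(1,\infty)$, then (\ref{eq:bcm}) and Stirling's formula give
\[
2^m\CUG(n,m)\sim\Big(\frac n{e\nu}\Big)^m\Big(\frac{\nu e^{2\lambda}}\lambda\Big)^n\,\frac{(1-t)\,e^{-(d+1)\nu}}{\sqrt{2\pi nv}}
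\]
at the point of the third curve where $d=m/n$. The first and third curves agree for $\lambda\le1$, that is, for $d\le d^*$. There,
\[
r(n,m)\sim\Lambda(\lambda,\nu/n)\,e^{\nu+d\nu/2}/(1-t/2).
\]
In case (i), $\Lambda\to1-\lambda$ by (\ref{eq:psi}). In case (ii), $\Lambda\sim(\nu/n)^{1/3}\Psi(0)$.

For (iii), mark the third curve with tildes. For $\lambda>1$ we have $\lambda e^{-2\lambda}<e^{-1-\lambda}$, so $\tilde t(\lambda)<t(\lambda)$. At a common value $\nu>1-t(1)/2$, this forces $\tilde\lambda<\lambda$, and hence $\tilde t=2(\tilde\lambda-\nu)<t$. Since $Q'=t+\log(2/t)$ on both curves, we get $\tilde Q'>Q'$, and therefore $\tilde q>q$, in this range. For $d>d^*$, the minimizer of $\tilde q(\nu)-d\log\nu$ lies in this range. So its minimum is strictly larger than that of $q(\nu)-d\log\nu$. The other factors are $e^{o(n)}$, and (\ref{eq:min}) gives the claim. \qed
\end{proof}

\end{document}
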